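\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}
\title{An optimal forward-backward splitting method for systems of inclusion problems without Lipschitz continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
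We give a splitting method for finding a common zero of finitely many sums $A_i+B_i$ of maximal monotone operators, and we show that its rate cannot be improved. The method keeps the three projection steps of D\'iaz Mill\'an and replaces the Armijo search by an inner loop that accumulates a deep separating halfspace. It converges in Hilbert space whenever the $A_i$ are everywhere defined and bounded on bounded sets, with no further condition on the $B_i$. Suppose that the $A_i$ have modulus of continuity $\omega$ and that a solution lies within distance $D$ of the starting point, and put $h=D/\sqrt N$. With $N$ evaluations per operator, every component has forward-backward residual $O(\lambda\omega(h))$ and resolvent residual $O(\min\{D,\sqrt{\lambda h\omega(h)}\})$, for all $\lambda\ge h/\omega(h)$ at once, and gap $O(\sqrt{D\omega(D)h\omega(h)})$. For two or more components we prove matching lower bounds, up to absolute constants and for every $\omega$. In particular, the gap complexity of a system of $\nu$-H\"older monotone variational inequalities is of order $\varepsilon^{-4/(1+\nu)}$, the square of the classical bound for one inequality.
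\end{abstract}

\section{Introduction}
Throughout, $\HH$ is a real Hilbert space with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$, and $B[x,t]$ is the closed ball with center $x$ and radius $t$. The projection onto a nonempty closed convex set $C$ is written $P_C$, and its normal cone operator $N_C$. An operator $T:\HH\to2^{\HH}$ with graph $\Gr(T)$ is monotone when $\la x-y,u-v\ra\ge0$ for all $(x,u),(y,v)\in\Gr(T)$. It is maximal monotone when, in addition, no larger graph is monotone.

Let $\II=\{1,\dots,m\}$, let $A_i$ and $B_i$ be maximal monotone for $i\in\II$, and put $T_i=A_i+B_i$. We study the system
\begin{equation}\label{problem}
\text{find } x\in\HH \text{ such that } 0\in A_i(x)+B_i(x)\text{ for all } i\in\II .
\end{equation}
Write $S_i^*$ for the set of zeros of $T_i$ and $S^*=\bigcap_iS_i^*$. A splitting method may evaluate a selection $a_i(x)\in A_i(x)$ and the resolvents of $B_i$, and hence the forward-backward operator
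\[
J_i(x,\beta):=(I+\beta B_i)^{-1}\big(x-\beta a_i(x)\big).
\]
We measure how well $x$ solves the $i$th inclusion by the forward-backward residual and the resolvent residual,
\[
E_{i,\lambda}(x):=\|x-J_i(x,\lambda)\|,\qquad R_{i,\lambda}(x):=\|x-(I+\lambda T_i)^{-1}(x)\|\qquad(\lambda>0),
\]
and by a gap function $\Gamma_i$, defined in \eqref{gap}, which extends the dual gap of a variational inequality.

For $B_i=N_{C_i}$, problem \eqref{problem} is the system of variational inequalities of Konnov \cite{konnov}; see also \cite{cgrs}. Building on \cite{bd}, D\'iaz Mill\'an \cite{dm} solved \eqref{problem} without Lipschitz continuity, using a linesearch followed by one of three projection steps. The convergence theorems of \cite{dm}, and those of its sequel \cite{dm2}, concern continuous $A_i$ in $\RR^n$ and give no rate. They also require selections of $B_i$ that are bounded on bounded sets, and the linesearch has to evaluate them. The assumption made in \cite{dm} excludes, for example, the subdifferential of $t\log t$.

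Much more is known for $m=1$. Linesearch methods for continuous operators go back to Tseng \cite{tseng}, and recent ones are in \cite{abgr,mr}. The Hilbert space result of \cite{abgr} assumes either stepsizes bounded away from zero or uniform continuity on weakly compact sets. For a $\nu$-H\"older variational inequality, $N$ steps give gap $O(N^{-(1+\nu)/2})$ \cite{nem}, also when the H\"older data are unknown \cite{sto}, and residual $O(N^{-\nu/2})$ \cite{dl}. For one H\"older inclusion, Zhang \cite{zhang} obtains, up to logarithms, residual $O(N^{-\nu/2})$ for Tseng's method and $O(N^{-(3\nu-1)/2})$ for accelerated variants when $\nu>1/3$. In the Lipschitz case the residual $O(1/N)$ is attainable \cite{coz}. These results do not yield a point that is good for several inclusions at once, and we know of no earlier complexity bound for non-Lipschitz systems.

We improve the theorems of \cite{dm} in three ways. First, with a new inner loop, the three variants converge in Hilbert space without continuity of $A_i$ and without selections of $B_i$ (Theorems \ref{weak} and \ref{strong}). Second, every component converges at an explicit rate governed by its own modulus of continuity, which the algorithm need not know (Theorem \ref{rate}). Third, for $m\ge2$ these rates are optimal for every modulus, among deterministic and randomized methods (Theorem \ref{optimal}). For $\nu$-H\"older operators, $0\le\nu\le1$, and fixed $\lambda$, the optimal dimension-free orders after $N$ evaluations per operator are
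\[
\max_iE_{i,\lambda}\asymp N^{-\nu/2},\qquad \max_iR_{i,\lambda}\asymp N^{-(1+\nu)/4},\qquad \max_i\Gamma_i\asymp N^{-(1+\nu)/4}.
\]
Thus two bounded monotone variational inequalities with a common solution need on the order of $\varepsilon^{-4}$ evaluations to reach gap $\varepsilon$, although $O(\varepsilon^{-2})$ suffice for each of them separately.

Several ingredients are borrowed. The inner step is Tseng's \cite{tseng}. A stepsize test with an accuracy-dependent tolerance is the idea behind the universal methods of \cite{nes,sto}, and summing the inequalities of successive steps is the ergodic device of \cite{nem,ms}. The projection steps are those of \cite{dm}; the third is due to Haugazeau (see \cite{bc}) and was used in \cite{ss}. The lower bound follows the resisting oracle scheme of \cite{ny}, with a tolerance for randomized methods in the spirit of \cite{ws}. Our own contributions are the rule that ends the inner loop, which controls all components and all scales $\lambda$ at one point, and the pair of hard operators.

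\section{Preliminaries}
We collect the facts on projections and resolvents that will be used.

\begin{proposition}\label{proj}
Let $C\subseteq\HH$ be nonempty, closed and convex, $x\in\HH$ and $u\in C$. Then
\begin{enumerate}
\item $\la x-P_C(x),u-P_C(x)\ra\le0$;
\item $\|P_C(x)-u\|^2\le\|x-u\|^2-\dist(x,C)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i) see \cite[Chapter 3]{bc}. Item (ii) follows by expanding $\|x-u\|^2$.
\end{proof}

\begin{proposition}\label{res}
Let $T$ be maximal monotone and $Q_\lambda=(I+\lambda T)^{-1}$ for $\lambda>0$.
\begin{enumerate}
\item $Q_\lambda$ and $I-Q_\lambda$ are single-valued and nonexpansive on $\HH$. The fixed points of $Q_\lambda$ are the zeros of $T$, and they form a closed convex set.
\item If $x^k\rightharpoonup x$ and $x^k-Q_\lambda(x^k)\to0$, then $0\in T(x)$.
\item If $A$ is maximal monotone and $\dom A=\HH$, then $A+T$ is maximal monotone. If moreover $\dim\HH<\infty$, then $A$ is bounded on bounded sets.
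\item $\|x-Q_\lambda(x)\|\le\max\{1,\lambda/\mu\}\,\|x-Q_\mu(x)\|$ for all $\lambda,\mu>0$.
\item $\la w,x-u\ra\le\big(\|w\|+\|x-u\|/\lambda\big)\|x-Q_\lambda(x)\|$ for all $(u,w)\in\Gr(T)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Items (i)--(iii) are in \cite[Chapters 4, 21, 23 and 25]{bc}. Put $g_\lambda=x-Q_\lambda(x)$, so that $g_\lambda/\lambda\in T(x-g_\lambda)$. Monotonicity gives $\la g_\mu/\mu-g_\lambda/\lambda,g_\lambda-g_\mu\ra\ge0$. By the Cauchy--Schwarz inequality,
\[
\big(\|g_\mu\|/\mu-\|g_\lambda\|/\lambda\big)\big(\|g_\lambda\|-\|g_\mu\|\big)\ge0 .
\]
If (iv) failed, the first factor would be negative and the second positive. For (v), monotonicity gives $\la w,x-g_\lambda-u\ra\le\la g_\lambda,x-g_\lambda-u\ra/\lambda\le\la g_\lambda,x-u\ra/\lambda$, and we add $\la w,g_\lambda\ra$ to both sides.
\end{proof}

\begin{definition}
A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. A map $a$ \emph{has modulus $\omega$ on $V$} if $\|a(x)-a(y)\|\le\omega(\|x-y\|)$ for all distinct $x,y\in V$.
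\end{definition}

Every positive nondecreasing concave function is a modulus, and in particular so is $Lt^\nu$ for $0\le\nu\le1$. We do not require $\omega(0+)=0$, so every bounded map has a constant modulus. Directly from the definition,
\begin{equation}\label{mod}
\min\{1,t/h\}\,\omega(h)\le\omega(t)\le\max\{1,t/h\}\,\omega(h)\qquad(t,h>0).
\end{equation}

\begin{proposition}\label{fejer}
Let $S\ne\emptyset$, and suppose that $\|x^{k+1}-u\|\le\|x^k-u\|$ for all $k$ and all $u\in S$. If every weak cluster point of $\{x^k\}$ lies in $S$, then $\{x^k\}$ converges weakly to a point of $S$.
\end{proposition}
\begin{proof}
See \cite[Theorem 5.5]{bc}.
\end{proof}

\section{The Algorithm}
Our standing assumptions are as follows.
\begin{itemize}
\item[(H1)] Each $B_i$ is maximal monotone.
\item[(H2)] Each $A_i$ is maximal monotone, has domain $\HH$, and is bounded on bounded sets. The map $a_i$ is any selection of $A_i$.
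\item[(H3)] The set $X\subseteq\HH$ is closed and convex, and $S^*\cap X\ne\emptyset$.
\end{itemize}
By Proposition \ref{res}(iii), each $T_i$ is maximal monotone, and the boundedness in (H2) is automatic in $\RR^n$. Hence the hypotheses of \cite{dm} imply (H1)--(H3). We do not ask that $X\subseteq\dom B_i$, so $X=\HH$ is admissible for every solvable system.

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Conceptual Algorithm B.} Fix $r>0$ and $\hat\beta>0$, and let $h_k:=2^{-k}r$.

\medskip
\textbf{Step 0 (Initialization).} Choose $x^0\in X$. Set $x:=x^0$, $k:=1$, and $\beta_i:=\hat\beta$ for $i\in\II$.

\medskip
\textbf{Step 1 (Start of an inner loop).} Set $j:=1$, and $z_i^0:=x$, $\psi_i^0:=0$ for $i\in\II$.

\medskip
\textbf{Step 2 (Inner step).} For each $i\in\II$, let $z=z_i^{j-1}$ and compute $y=J_i(z,\beta_i)$. As long as
\begin{equation}\label{test}
\beta_i\|a_i(y)-a_i(z)\|\le\tfrac12\max\{\|y-z\|,h_k\}
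\end{equation}
fails, halve $\beta_i$ and recompute $y$. Then set
\begin{gather*}
\beta_i^j:=\beta_i,\qquad y_i^j:=y,\qquad z_i^j:=y-\beta_i\big(a_i(y)-a_i(z)\big),\\
\psi_i^j(u):=\psi_i^{j-1}(u)+\la z_i^{j-1}-z_i^j,u-y_i^j\ra,\qquad H_i^j:=\{u\in\HH:\psi_i^j(u)\le0\}.
\end{gather*}

\textbf{Step 3 (Separation test).} If some $i\in\II$ satisfies
\begin{equation}\label{deep}
\dist(x,H_i^j)>h_k\sqrt j,
\end{equation}
set $H:=H_i^j$ for one such $i$, replace $x$ by $\mcF(x)$, and go to Step 1. Otherwise, if $j<4^k$, increase $j$ by one and go to Step 2; if $j=4^k$, go to Step 4.

\medskip
\textbf{Step 4 (New iterate).} Set $x^k:=x$, increase $k$ by one, and go to Step 1.
\end{minipage}}
\end{center}

With $W(x):=\{u\in\HH:\la u-x,x^0-x\ra\le0\}$, the three choices for the projection step are
\begin{align*}
\mcF(x)&=P_X\big(P_H(x)\big) &&\textbf{(Variant B.1)},\\
\mcF(x)&=P_{X\cap H}(x) &&\textbf{(Variant B.2)},\\
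\mcF(x)&=P_{X\cap H\cap W(x)}(x^0) &&\textbf{(Variant B.3)}.
\end{align*}
The stepsizes $\beta_i$ are never reset. The affine function $\psi_i^j$ is stored as one vector and one number, since
\begin{equation}\label{affine}
\psi_i^j(u)=\psi_i^j(x)+\la x-z_i^j,u-x\ra .
\end{equation}
We call \emph{stage $k$} the part of the run during which the counter equals $k$. An inner step is \emph{quiet} if \eqref{deep} holds for no $i$.

\section{Convergence Analysis}
Put $\bar x=P_{S^*\cap X}(x^0)$ and $d_0=\|x^0-\bar x\|$. We begin with the properties shared by the three variants. The first three lemmas apply to any finite part of the run, and Proposition \ref{well} then shows that every stage ends.

\begin{lemma}\label{contain}
At every inner step, $v_i^j:=(z_i^{j-1}-z_i^j)/\beta_i^j$ belongs to $T_i(y_i^j)$, and $S_i^*\subseteq H_i^j$.
\end{lemma}
\begin{proof}
The definition of $J_i$ gives $(z_i^{j-1}-y_i^j)/\beta_i^j-a_i(z_i^{j-1})\in B_i(y_i^j)$, and adding $a_i(y_i^j)$ to this vector yields $v_i^j$. If $0\in T_i(u)$, then $\psi_i^j(u)=\sum_{l\le j}\beta_i^l\la v_i^l,u-y_i^l\ra\le0$ by monotonicity.
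\end{proof}

\begin{lemma}\label{outer}
The projection steps are well defined, $x$ remains in $X\cap B[\bar x,d_0]$, and the sum of $\dist(x,H)^2$ over all projection steps is at most $d_0^2$. Moreover:
\begin{enumerate}
\item in Variants B.1 and B.2, $\|\mcF(x)-u\|^2\le\|x-u\|^2-\dist(x,H)^2$ for all $u\in S^*\cap X$;
\item in Variant B.3, $\|x-x^0\|^2+\|x-\bar x\|^2\le d_0^2$ at all times.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{contain}, $S^*\cap X\subseteq X\cap H$. Item (i) follows from Proposition \ref{proj}(ii), applied twice for B.1 and once for B.2, where $\dist(x,X\cap H)\ge\dist(x,H)$. Taking $u=\bar x$ and summing proves the other claims for these two variants.

In Variant B.3 the inclusion $S^*\cap X\subseteq W(x)$ always holds. Indeed, $W(x^0)=\HH$; and if the inclusion holds for $x$, then $\mcF(x)$ exists and Proposition \ref{proj}(i) gives it for $\mcF(x)$. Now $u\in W(x)$ means
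\[
\|x-x^0\|^2+\|u-x\|^2\le\|u-x^0\|^2 .
\]
The choice $u=\bar x$ gives (ii). The choice $u=\mcF(x)\in H\cap W(x)$ shows that each projection step increases $\|x-x^0\|^2$ by at least $\dist(x,H)^2$. By (ii), the total increase is at most $d_0^2$.
\end{proof}

\begin{lemma}\label{quiet}
Suppose that step $j$ of an inner loop in stage $k$ is quiet, and let $\rho=h_k\sqrt j$. Then, for every $i\in\II$,
\[
\|z_i^j-x\|\le2.2\rho,\quad \|y_i^j-x\|\le3\rho,\quad \sum_{l=1}^j\|z_i^{l-1}-y_i^l\|^2\le\tfrac53\rho^2,\quad \psi_i^j(x)\ge-\tfrac18\rho^2 .
\]
\end{lemma}
\begin{proof}
Drop the index $i$, and put $g=\|z^j-x\|$ and $Q=\sum_{l\le j}\|z^{l-1}-y^l\|^2$. We have the identity
\[
2\la z^{l-1}-z^l,x-y^l\ra=\|z^l-x\|^2-\|z^{l-1}-x\|^2+\|z^{l-1}-y^l\|^2-\|z^l-y^l\|^2,
\]
and \eqref{test} gives $\|z^l-y^l\|^2\le\frac14(\|z^{l-1}-y^l\|^2+h_k^2)$. Summing over $l$, we get
\[
2\psi^j(x)\ge g^2+\tfrac34Q-\tfrac14\rho^2 ,
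\]
which proves the last claim. Since the step is quiet, \eqref{affine} at $u=P_{H^j}(x)$ gives $\psi^j(x)\le g\rho$. Therefore
\[
(g-\rho)^2+\tfrac34Q\le\tfrac54\rho^2 .
\]
So $g\le(1+\sqrt5/2)\rho\le2.2\rho$ and $Q\le\frac53\rho^2$. Finally, \eqref{test} gives $\|y^j-z^j\|\le\frac12\max\{\sqrt Q,h_k\}\le0.7\rho$, and hence $\|y^j-x\|\le3\rho$.
\end{proof}

Let $M_0$ bound the norms of all values of all the $A_i$ on $B[\bar x,d_0+3r]$, and put
\[
V:=B[\bar x,\,d_0+3r+2\hat\beta M_0].
\]
From now on, \emph{$\omega_i$ is any modulus of $a_i$ on $V$ such that $\hat\beta\omega_i(r)\ge r$.} By (H2), a large constant is one such modulus. The normalization can always be arranged by passing to $\max\{\omega_i(t),t/\hat\beta\}$.

\begin{proposition}\label{well}
The algorithm is well defined and produces an infinite sequence $\{x^k\}$. During stage $k$,
\begin{equation}\label{step}
\beta_i\ge\frac{h_k}{4\omega_i(h_k)} .
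\end{equation}
Up to the end of stage $k$, each of $a_i$ and the resolvent of $B_i$ is evaluated at most
\begin{equation}\label{cost}
\frac{3r^2+2d_0^2}{h_k^2}+\log_2\frac{\hat\beta\omega_i(r)}{r}
\end{equation}
times.
\end{proposition}
\begin{proof}
When Step 2 begins, either $j=1$ or step $j-1$ was quiet. Since $h_k\sqrt j\le r$, Lemmas \ref{outer} and \ref{quiet} give $z=z_i^{j-1}\in B[\bar x,d_0+3r]$. Choose $\bar a\in A_i(\bar x)$ with $-\bar a\in B_i(\bar x)$. Then $\bar x=(I+\beta_iB_i)^{-1}(\bar x-\beta_i\bar a)$, so every trial point satisfies $\|y-\bar x\|\le\|z-\bar x\|+2\hat\beta M_0$. Thus $y,z\in V$.

By \eqref{mod}, the test \eqref{test} holds whenever $\beta_i\le h_k/(2\omega_i(h_k))$. So Step 2 is finite, and a halving in stage $k$ leaves $\beta_i>h_k/(4\omega_i(h_k))$. The numbers $h_k/\omega_i(h_k)$ are nonincreasing in $k$ and at most $r/\omega_i(r)\le\hat\beta$. This proves \eqref{step}. Consequently, the number of halvings of $\beta_i$ in stages $1,\dots,k$ is at most
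\[
\log_2\frac{4\hat\beta\omega_i(h_k)}{h_k}\le k+2+\log_2\frac{\hat\beta\omega_i(r)}{r}.
\]

If an inner loop in one of these stages ends with a projection after $j$ steps, then $jh_k^2<\dist(x,H)^2$. By Lemma \ref{outer}, such loops contain at most $d_0^2/h_k^2$ steps in total. Hence every stage ends. The remaining loops, one per stage, contain $\frac43(4^k-1)$ steps. An inner step costs two values of $a_i$ and one resolvent, and a halving costs one more of each. Since $\frac83(4^k-1)+k+2\le3\cdot4^k=3r^2/h_k^2$, we obtain \eqref{cost}.
\end{proof}

We can now bound the residuals. The parameter $\lambda$ below plays no part in the algorithm.

\begin{theorem}\label{rate}
Assume {\rm(H1)--(H3)}. In each variant, the following hold for all $k\ge1$, $i\in\II$ and $\lambda>0$.
\begin{enumerate}
\item $E_{i,\lambda}(x^k)\le6\max\{h_k,\lambda\omega_i(h_k)\}$.
\item Let $q=\max\{h_k,\sqrt{\lambda h_k\omega_i(h_k)}\}$. If $q\le r$ or $d_0\le r$, then $R_{i,\lambda}(x^k)\le\min\{d_0,15q\}$.
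\end{enumerate}
\end{theorem}
\begin{proof}
Write $x=x^k$ and $h=h_k$, and drop the index $i$. The last inner loop of stage $k$ starts at $x$ and consists of $4^k$ quiet steps.

(i) Lemma \ref{quiet} with $j=1$ gives $\|x-J(x,\beta^1)\|\le\sqrt{5/3}\,h$. The point $J(x,\lambda)$ is the value at $x$ of the resolvent of the maximal monotone operator $B(\cdot)+a(x)$. By Proposition \ref{res}(iv) and \eqref{step}, $E_\lambda(x)\le\sqrt{5/3}\max\{h,4\lambda\omega(h)\}$, which implies (i).

(ii) Let $p=(I+\lambda T)^{-1}(x)$ and $R=\|x-p\|$. The map $I-(I+\lambda T)^{-1}$ is nonexpansive and vanishes at $\bar x$, so $R\le\|x-\bar x\|\le d_0$. This settles the case $d_0\le r<q$, and we may assume $q\le r$. We claim that
\begin{equation}\label{scales}
R\le3h\sqrt j+\frac{12\lambda\omega(h)}{\sqrt j}\qquad(1\le j\le4^k).
\end{equation}
Put $\rho=h\sqrt j$. There is nothing to prove unless $R>3\rho$. For $l\le j$ we have $\|y^l-x\|\le3\rho$ by Lemma \ref{quiet}. Since $v^l\in T(y^l)$ and $(x-p)/\lambda\in T(p)$,
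\[
\la v^l,y^l-p\ra\ge\frac1\lambda\la x-p,y^l-p\ra\ge\frac{R(R-3\rho)}{\lambda}>0.
\]
Multiply by $\beta^l$ and sum over $l\le j$. Using \eqref{step} on the left, and \eqref{affine} and Lemma \ref{quiet} on the right, we obtain
\[
\frac{jh}{4\omega(h)}\cdot\frac{R(R-3\rho)}{\lambda}\le-\psi^j(p)=-\psi^j(x)+\la x-z^j,x-p\ra\le\frac{\rho^2}8+2.2\rho R\le3\rho R .
\]
This is \eqref{scales}. Now let $\tau=q^2/h^2\in[1,4^k]$ and $j=\lceil\tau\rceil\in[\tau,2\tau]$. We have $\lambda\omega(h)\le\tau h$, and $t\mapsto\sqrt t+4\tau/\sqrt t$ decreases on $(0,4\tau]$. Hence
\[
R\le3h\big(\sqrt j+4\tau/\sqrt j\big)\le15h\sqrt\tau=15q. \qedhere
\]
\end{proof}

By \eqref{cost}, the latest iterate available after $N$ evaluations per operator has $h_k=O(N^{-1/2})$, whatever $r$ and $\hat\beta$ are. If $a_i$ is $\nu$-H\"older on bounded sets, its two residuals are therefore $O(N^{-\nu/2})$ and $O(N^{-(1+\nu)/4})$, even if other components are discontinuous.

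\begin{corollary}\label{cluster}
In each variant, every weak cluster point of $\{x^k\}$ lies in $S^*\cap X$.
\end{corollary}
\begin{proof}
Since $h_k\omega_i(h_k)\le h_k\omega_i(r)\to0$, Theorem \ref{rate}(ii) gives $R_{i,1}(x^k)\to0$ for every $i$. Apply Proposition \ref{res}(ii), and note that $X$ is weakly closed.
\end{proof}

\subsection{Convergence analysis of Variants B.1 and B.2}

\begin{theorem}\label{weak}
Under {\rm(H1)--(H3)}, the sequence $\{x^k\}$ of Variant B.1 or B.2 converges weakly to a point of $S^*\cap X$.
\end{theorem}
\begin{proof}
The point $x^{k+1}$ is obtained from $x^k$ by finitely many projection steps. By Lemma \ref{outer}(i), $\|x^{k+1}-u\|\le\|x^k-u\|$ for all $u\in S^*\cap X$. Corollary \ref{cluster} and Proposition \ref{fejer} finish the proof.
\end{proof}

\subsection{Convergence analysis of Variant B.3}

\begin{theorem}\label{strong}
Under {\rm(H1)--(H3)}, the sequence $\{x^k\}$ of Variant B.3 converges strongly to $\bar x=P_{S^*\cap X}(x^0)$.
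\end{theorem}
\begin{proof}
By Lemma \ref{outer}(ii) and Corollary \ref{cluster}, the sequence is bounded and its weak cluster points lie in $S^*\cap X\cap B[x^0,d_0]=\{\bar x\}$. So $x^k\rightharpoonup\bar x$, and thus $\liminf_k\|x^k-x^0\|\ge d_0$. Lemma \ref{outer}(ii) now gives $\|x^k-\bar x\|^2\le d_0^2-\|x^k-x^0\|^2\to0$.
\end{proof}

\subsection{Optimality of the rates}
Fix $m\ge2$, a modulus $\omega$ and $D>0$, and take $X=\HH$ and $x^0=0$. Let $\mathcal P(\omega,D)$ be the class of systems satisfying (H1)--(H3) in which $d_0\le D$ and every $a_i$ has modulus $\omega$ on $\HH$. On this class we also consider the restricted gap
\begin{equation}\label{gap}
\Gamma_i(x):=\sup\big\{\la w,x-u\ra:\ (u,w)\in\Gr(T_i),\ \|u\|\le D,\ \|w\|\le\omega(D)\big\}.
\end{equation}
It is nonnegative and vanishes on $S_i^*$. Remark \ref{vi} relates it to the usual dual gap.

An \emph{$N$-method} evaluates each $a_i$ at most $N$ times, evaluates resolvents of each $B_i$ at most $N$ times, and returns a point. Its queries, resolvent parameters and output are arbitrary functions of the earlier answers. In a \emph{randomized} $N$-method they are measurable functions of these answers and of a random seed. A method may know $\omega$, $D$ and $\lambda$. Throughout this subsection,
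\[
h:=D/\sqrt N .
\]

We build two hard operators from three parts. The first is a chain that reveals one new direction per query. The second is a hidden coordinate that stays inactive until the chain is solved. The third is a coordinate along which, in the meantime, the two operators push in opposite directions. Put
\[
n=3N,\qquad c=\frac h2,\qquad \varepsilon=\frac{c}{8n+4},\qquad b_j=c-2j\varepsilon\quad(1\le j\le n).
\]
Let $e_0,\dots,e_{n+1}$ be orthonormal, and write $z_j=\la z,e_j\ra$ for $z\in\HH$. Let $\Lambda_n=\{p\in\RR^n:p\ge0,\ \sum_jp_j\le1\}$. Define $p(z)\in\Lambda_n$ as the solution $p$ of
\begin{equation}\label{chain}
\sum_{j=1}^n\phi_j\,(p_j'-p_j)\ge0\quad\text{for all }p'\in\Lambda_n,\qquad\text{where }\ \phi_j=z_j-b_j+c\sum_{l\le j}p_l ,
\end{equation}
and put $s(z)=\sum_jp_j(z)$. The solution exists and is unique, because $\Lambda_n$ is compact and convex and the affine map $p\mapsto\phi$ is strongly monotone:
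\begin{equation}\label{tri}
\sum_{j}g_j\sum_{l\le j}g_l=\frac12\|g\|^2+\frac12\Big(\sum_jg_j\Big)^2\qquad(g\in\RR^n).
\end{equation}
Below, $\Delta$ denotes the difference between the values of a quantity at two points $z$ and $z'$.

\begin{lemma}\label{chainlemma}
Let $t=\|\Delta z\|$ and $\theta=\min\{1,t/c\}$.
\begin{enumerate}
\item $-\sum_{j=1}^n\Delta p_j\Delta z_j\ge\frac c2\big(\|\Delta p\|^2+(\Delta s)^2\big)$. Moreover, $\|\Delta p\|\le2\theta$ and $|\Delta s|\le\theta$.
\item $s(z)\ge\min\{1,(b_j-z_j)/c\}$ for $1\le j\le n$. If $|z_j|\le\varepsilon$, then $b_j-z_j\ge3c/4$.
\item If $1\le l\le n$ and $|z_j|\le\varepsilon$ for $l\le j\le n$, then $p_j(z)=0$ for $j>l$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Test \eqref{chain} at $z$ with $p(z')$ and at $z'$ with $p(z)$, add, and use \eqref{tri}. This gives the first inequality. Its left side is at most $t\|\Delta p\|$. Hence $\|\Delta p\|\le2t/c$ and $\frac c2(\Delta s)^2\le t\|\Delta p\|-\frac c2\|\Delta p\|^2\le t^2/(2c)$. The bounds $\|\Delta p\|\le2$ and $|\Delta s|\le1$ hold on all of $\Lambda_n$.

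(ii) If $s(z)<1$, then $p_j$ can be increased within $\Lambda_n$, so $0\le\phi_j\le z_j-b_j+cs(z)$. The second claim follows from $(2n+1)\varepsilon=c/4$.

(iii) For $j>l$ we have $\phi_j-\phi_l\ge-2\varepsilon+2(j-l)\varepsilon+cp_j\ge cp_j$. If $p_j>0$, moving mass from index $j$ to index $l$ contradicts \eqref{chain}.
\end{proof}

The other two parts depend on numbers $d$ and $\ell$ such that
\begin{equation}\label{adm}
h\le d\le\ell\le D,\qquad \frac{h\omega(h)}{d^2}\le\frac{\omega(\ell)}{\ell}.
\end{equation}
Put $\delta=d/4$, $\sigma=\ell/4$ and $\gamma=h\omega(h)/(16d^2)$. Let $[\,\cdot\,]$ denote the projection of $\RR$ onto the interval from $0$ to $\sigma$. Define
\begin{gather}
\xi(z)=[\delta-z_{n+1}-2\delta s(z)],\qquad \eta^\pm(z)=[2\delta s(z)+2\xi(z)\mp z_0],\notag\\
A^\pm(z)=-\frac{\omega(h)}8\sum_{j=1}^np_j(z)e_j-\gamma\xi(z)e_{n+1}\mp\gamma\eta^\pm(z)e_0 .\label{hard}
\end{gather}
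The \emph{hard system} has $A_1=A^+$, $A_2=A^-$, $A_i=0$ for $i>2$, and $B_i=0$ for all $i$.

\begin{lemma}\label{member}
Under \eqref{adm}, the hard system belongs to $\mathcal P(\omega,D)$, and $z^*=\sum_{j=1}^nb_je_j+\delta e_{n+1}$ solves it.
\end{lemma}
\begin{proof}
At $z^*$ we have $p=0$ and $\xi=\eta^\pm=0$, so $A^\pm(z^*)=0$. Also $\|z^*\|^2\le nc^2+\delta^2\le\frac34D^2+\frac1{16}D^2\le D^2$.

Fix a sign and write $\eta=\eta^\pm$. Since $[\,\cdot\,]$ is nondecreasing and $1$-Lipschitz,
\[
-\Delta\xi\,\Delta z_{n+1}\ge(\Delta\xi)^2+2\delta\,\Delta s\,\Delta\xi,\qquad
\mp\Delta\eta\,\Delta z_0\ge(\Delta\eta)^2-2\Delta\eta\,(\delta\Delta s+\Delta\xi).
\]
By Lemma \ref{chainlemma}(i), the first term of \eqref{hard} contributes at least $\frac{h\omega(h)}{32}(\Delta s)^2\ge\gamma\delta^2(\Delta s)^2$ to $\la\Delta A^\pm,\Delta z\ra$. Adding the three contributions gives
\[
\la\Delta A^\pm,\Delta z\ra\ge\gamma\,(\delta\Delta s+\Delta\xi-\Delta\eta)^2\ge0 .
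\]
So $A^\pm$ is monotone. It is continuous on $\HH$, hence maximal monotone, and it is bounded.

Let $t>0$ and $\theta$ be as in Lemma \ref{chainlemma}. Since $\xi$ and $\eta$ take values between $0$ and $\ell$,
\[
|\Delta\xi|\le\min\{t,\ell\}+2\delta\theta,\qquad|\Delta\eta|\le3\min\{t,\ell\}+6\delta\theta .
\]
From \eqref{adm} we get $\gamma\delta\le\omega(h)/64$ and $\gamma\le\omega(\ell)/(16\ell)$. From \eqref{mod} we then get $\theta\omega(h)\le2\omega(t)$ and $\gamma\min\{t,\ell\}\le\omega(t)/16$. Therefore
\[
\|\Delta A^\pm\|\le\Big(\frac{\omega(h)}4+8\gamma\delta\Big)\theta+4\gamma\min\{t,\ell\}\le\frac34\omega(t)+\frac14\omega(t)=\omega(t). \qedhere
\]
\end{proof}

\begin{lemma}\label{hide}
Fix $d$ and $\ell$ as in \eqref{adm}. If $\dim\HH\ge5N+3$, then for every deterministic $N$-method the vectors $e_0,\dots,e_{n+1}$ can be chosen so that its output $z$ on the hard system satisfies
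\begin{equation}\label{hidden}
|z_j|\le\varepsilon\qquad(2N<j\le n+1).
\end{equation}
If $\dim\HH=\infty$ and $\alpha\in(0,1)$, then for every randomized $N$-method they can be chosen so that \eqref{hidden} holds with probability at least $1-\alpha$.
\end{lemma}
\begin{proof}
Only calls to $A^+$ and $A^-$ carry information. We may assume that the method makes exactly $2N$ such calls, whatever answers it receives. Denote the query points by $q^1,\dots,q^{2N}$ and the output by $q^{2N+1}$.

For $l\le2N$, define $A_l^\pm$ by \eqref{hard} with $\xi$ replaced by $0$ and with $p$ replaced by the solution of \eqref{chain} on $\Lambda_l$, extended by zeros. The numbers $b_1,\dots,b_l$ are unchanged. This map involves only $e_0,\dots,e_l$. We have
\begin{equation}\label{agree}
A^\pm(q)=A_l^\pm(q)\quad\text{whenever }|q_j|\le\varepsilon\text{ for }l\le j\le n+1 .
\end{equation}
Indeed, by Lemma \ref{chainlemma}(iii), $p(q)$ is supported on $\{1,\dots,l\}$, so it is the solution on $\Lambda_l$. By Lemma \ref{chainlemma}(ii), $s(q)\ge3/4$. Since $\varepsilon\le\delta/2$, it follows that $\xi(q)=0$.

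Consider the simulated run in which the $l$th call is answered by $A_l^\pm$. In this run $q^l$ depends only on $e_0,\dots,e_{l-1}$ and on the seed. In the deterministic case, take any unit vector $e_0$. For $j=1,\dots,n+1$ in turn, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to all $q^l$ with $l\le\min\{j,2N+1\}$. These are at most $5N+2$ linear conditions. By \eqref{agree}, the simulated run is the true run, and \eqref{hidden} holds.

In the randomized case, fix an orthonormal sequence $f_0,f_1,\dots$ and let $e_0=f_0$. For any random vector $q$, Bessel's inequality gives $\la q,f_t\ra\to0$ pointwise, and hence in probability. So for $j=1,\dots,n+1$ in turn we can take $e_j$ to be an unused $f_t$ such that
\[
\Pr\Big(\max_{l\le\min\{j,2N+1\}}|\la q^l,e_j\ra|>\varepsilon\Big)\le\frac{\alpha}{n+1}.
\]
Outside the union of these events, the simulated run is the true run and \eqref{hidden} holds.
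\end{proof}

We come to the main result.

\begin{theorem}\label{optimal}
Let $m\ge2$, $N\ge20$ and $h=D/\sqrt N$.
\begin{enumerate}
\item Run any variant of Algorithm B with $r=D$ and $\hat\beta=D/\omega(D)$, and return $z=x^k$ for the largest $k$ with $5\cdot4^k\le N$. This is an $N$-method on $\mathcal P(\omega,D)$. For every system in the class, every $i\in\II$ and every $\lambda\ge h/\omega(h)$,
\begin{align*}
E_{i,\lambda}(z)&\le27\,\lambda\omega(h),\\
R_{i,\lambda}(z)&\le68\min\big\{D,\sqrt{\lambda h\omega(h)}\big\},\\
\Gamma_i(z)&\le272\sqrt{D\omega(D)\,h\omega(h)} .
\end{align*}
\item Let $\dim\HH\ge5N+3$ and $\lambda\ge h/\omega(h)$. For every deterministic $N$-method and each of the following inequalities, there is a system in $\mathcal P(\omega,D)$ on which the output $z$ satisfies it:
\begin{align}
\max_iE_{i,\lambda}(z)&\ge\tfrac1{64}\,\lambda\omega(h),\label{lowE}\\
\max_iR_{i,\lambda}(z)&\ge\tfrac1{128}\min\big\{D,\sqrt{\lambda h\omega(h)}\big\},\label{lowR}\\
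\max_i\Gamma_i(z)&\ge\tfrac1{512}\sqrt{D\omega(D)\,h\omega(h)} .\label{lowG}
\end{align}
If $\dim\HH=\infty$, the same holds for randomized $N$-methods with any prescribed probability less than $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may take $\omega_i=\omega$, since $\hat\beta\omega(r)=r$. The count \eqref{cost} is then at most $5\cdot4^k\le N$. As $N<20\cdot4^k$, we have $h_k\le\sqrt{20}\,h$, and so $\omega(h_k)\le\sqrt{20}\,\omega(h)$ by \eqref{mod}. Since $h\le\lambda\omega(h)$ and $d_0\le r$, the first two bounds follow from Theorem \ref{rate}.

For the third, let $\lambda_0=D/\omega(D)\ge h/\omega(h)$. If $\|u\|\le D$, then $\|z-u\|\le\|z-\bar x\|+\|\bar x\|+\|u\|\le3D$. Proposition \ref{res}(v) gives $\Gamma_i(z)\le4\omega(D)R_{i,\lambda_0}(z)$, and we apply the second bound.

(ii) We use the hard system with three choices of $(d,\ell)$, each satisfying \eqref{adm}. By Lemmas \ref{member} and \ref{hide}, it suffices to prove the inequalities at any point $z$ satisfying \eqref{hidden}. Choose the sign for which $\pm z_0\le0$, and let $i\in\{1,2\}$ be the corresponding component.

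\emph{Proof of \eqref{lowE}.} Take $d=\ell=h$. Lemma \ref{chainlemma}(ii) gives $s(z)\ge3/4$, so $\eta^\pm(z)\ge\delta$. Hence
\[
E_{i,\lambda}(z)=\lambda\|A^\pm(z)\|\ge\lambda\gamma\delta=\lambda\omega(h)/64 .
\]

\emph{Proof of \eqref{lowR}.} Take $d=\ell=\min\{D,\sqrt{\lambda h\omega(h)}\}$. Then $d\ge h$, and \eqref{adm} reduces to $h\omega(h)\le d\omega(d)$. Let $z'=(I+\lambda A^\pm)^{-1}(z)$. We may assume that $\|z-z'\|\le d/8$. Then one of the $N$ indices $j\in\{2N+1,\dots,n\}$ satisfies $|z_j'-z_j|\le D/(8\sqrt N)=c/4$. Lemma \ref{chainlemma}(ii) gives $s(z')\ge1/2$. Also $\pm z_0'\le d/8=\delta/2$, so $\eta^\pm(z')\ge\delta/2$. Therefore
\[
R_{i,\lambda}(z)=\lambda\|A^\pm(z')\|\ge\frac{\lambda\gamma\delta}2=\frac{\lambda h\omega(h)}{128\,d}\ge\frac d{128}.
\]

\emph{Proof of \eqref{lowG}.} Take $\ell=D$ and $d=\sqrt{Dh\omega(h)/\omega(D)}$. Then $h\le d\le D$ by \eqref{mod}, the last condition in \eqref{adm} is an equality, and $\gamma\sigma=\omega(D)/64$. Let $u=z^*-\sigma e_{n+1}\pm\sigma e_0$. We have
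\[
\|u\|^2\le\tfrac34D^2+(\sigma-\delta)^2+\sigma^2\le D^2 .
\]
At $u$ we find $p=0$, $\xi=\sigma$ and $\eta^\pm=\sigma$. Thus $w=A^\pm(u)=-\gamma\sigma(e_{n+1}\pm e_0)$, and $\|w\|\le\omega(D)$. Since $|z_{n+1}|\le\varepsilon\le\delta/2$,
\[
\Gamma_i(z)\ge\la w,z-u\ra=\gamma\sigma\,(\delta-z_{n+1}\mp z_0)\ge\frac{\gamma\sigma\delta}{2}=\frac{\omega(D)\,d}{512},
\]
which is \eqref{lowG}.
\end{proof}

\begin{remark}\label{vi}
Consider variational inequalities on a common closed convex set $C$ with $0\in C\subseteq B[0,D]$. Thus $B_i=N_C$, and we suppose that $\|a_i\|\le\omega(D)$ on $C$. The usual dual gap $\sup_{u\in C}\la a_i(u),z-u\ra$ is then at most $\Gamma_i(z)$. The proof of Theorem \ref{optimal}(i) applies with $X=C$, and bounds this gap at a feasible point.

Conversely, the proof of \eqref{lowG} applies to the dual gap with $C=B[0,D]$. The points $z^*$ and $u$ lie in $C$, we have $\|A^\pm\|\le\omega(D)$ everywhere, and $P_C$ carries no information on the $e_j$. For $\omega(t)=Lt^\nu$, the optimal value of the largest dual gap is therefore of order $LD^{1+\nu}N^{-(1+\nu)/4}$ when $m\ge2$. For $m=1$, the bound $O(LD^{1+\nu}N^{-(1+\nu)/2})$ is attained in \cite{nem}.
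\end{remark}

\section{Conclusions}
With an inner loop that stops at the first halfspace deeper than $h_k\sqrt j$, the three projection steps of \cite{dm} solve systems of inclusions in Hilbert space, with possibly discontinuous forward operators and arbitrary maximal monotone backward operators. One run attains the optimal order for both residuals and for the gap, for every modulus of continuity. The rates concern Algorithm B; we claim none for the original linesearch. Optimality is meant in the dimension-free sense, with evaluations counted per operator. For the residuals it is proved when $\lambda\ge h/\omega(h)$. This means $\lambda\ge1/L$ in the Lipschitz case, and it holds for every fixed $\lambda$ and all large $N$ when $\omega(t)/t\to\infty$ as $t\to0$.

\end{document}
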